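# Early Halting: The Expected Depth of Length-Invariant ALTA Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

ALTA (Shaw et al., 2025) is a programming language whose programs compile to Universal Transformers. Its length-invariant programs for parity and addition use a fixed set of transition rules, but spend one layer per digit. We ask how much earlier such programs can halt on random inputs if they must remain correct on all inputs, and we answer this for every regular language. The optimal expected number of layers is $\Theta(1)$, $\Theta(\log n)$ or $\Theta(\sqrt{n\log n})$, according to whether a group attached to the language is trivial, nontrivial abelian, or non-abelian. Divisibility of a decimal number by 2, 3 and 7 gives one example of each case. In particular, parity admits an exponential speedup without absolute positions. Addition, in contrast, admits no asymptotic speedup.

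## 1 Introduction

Shaw et al. (2025) study two ways to compute parity without absolute positions. Their *Sum + Modulo* program takes one layer, but needs more transition rules as the number of ones grows. Their *Sequential (Relative)* program has seven rules and works at every length, but takes linearly many layers. Trained Transformers behave like the first program, which the authors tentatively attribute to a bias towards few layers. Is linear depth the price of a finite rule set?

For parity in the worst case it is, because a long run of ones gives tokens no way to tell themselves apart (Section 4.1). However, ALTA supports dynamic halting (Dehghani et al., 2019), so a program need not pay this price on every input. We therefore study its expected depth.

Two effects determine the answer. First, a random input carries its own positional encoding, since the $O(\log n)$ symbols after a position identify it. We show that a finite rule set can use these addresses, although no token can store one. Second, the addresses do not reveal the order of the positions. This is harmless for commutative problems, and we determine what it costs for the others.

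Our contributions are:

- We give length-invariant programs that compute parity in $O(\log n)$ expected layers and decide any regular language in $O(\sqrt{n\log n})$ expected layers. (Section 4)
- We prove matching lower bounds and so classify all regular languages. (Section 3, Appendices A–C)
- We show that computing all prefix parities takes $\Theta(\sqrt{n\log n})$ expected layers, and addition takes $\Theta(n)$. (Section 4)

## 2 Framework

### 2.1 Overview

We call an encoder-only ALTA program *length-invariant* if it has finitely many rules and buckets, no variable is initialized from position, and each head has either a finite mask of relative positions or no mask. We use the exact semantics of the interpreter.

The input is $x\in\Sigma^n$, with $|\Sigma|\ge2$, placed between `START` and `END` tokens. We put $x_i=\texttt{END}$ for $i>n$. A program *decides* a language if it halts on every input with the correct answer at `END`. Let $T(x)$ be the number of layers it uses.

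Fix a distribution $\mu$ with full support on $\Sigma$, and extend it multiplicatively to words. The *expected depth* is
$$D(n)=\max_{j\le n}\ \mathbb E_{x\sim\mu^j}\,T(x).$$
Logarithms are natural. Constants may depend on the language, the program and $\mu$.

### 2.2 Execution

**States and signals.** The *state* of a position consists of its token and all variables other than attention outputs, which are cleared after each layer. There are finitely many states. The *census* is the vector $(n_q)_q$ counting the positions in each state $q$.

**Lemma 1.** *Every length-invariant program has a radius $r\ge1$ and affine functions $f_1,\dots,f_k$ of the census with the following property. Call the vector of their signs the signal. The next state of a position depends only on the signal and the states within distance $r$. The signal also determines whether the program has halted, and its answer.*

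*Proof.* Masked heads see a bounded window. For each query value, an unmasked head selects all positions in certain states. A categorical output is then determined by the signs of the numbers $n_q-1$. The bucket of an average is determined by the signs of $\sum_q n_q(v_q-\theta)$, where $q$ ranges over the selected states, $v_q$ is the value being averaged, and $\theta$ ranges over bucket boundaries. Halting and the state of `END` are determined by which $n_q$ vanish. ∎

The *history* up to layer $t$ is the sequence of signals at layers $0,\dots,t$, with states frozen after halting. It takes at most $3^{k(t+1)}$ values. Given the earlier signals, the state of a position at layer $t$ depends only on the tokens within distance $rt$.

**Primitives.** Our programs keep a copy of a finite control state at every position. They use three operations, each taking $O(1)$ layers.

- *Shift:* read a neighbor through a masked head.
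- *Broadcast:* read a value from the unique flagged position.
- *Count test:* decide whether $\sum_i\alpha(\text{state}_i)\ge0$ for a fixed integer-valued $\alpha$. The MLP writes $\alpha$ into a numerical variable, adding $\frac12$ at `START`. A head averages this variable, and two buckets read off the sign.

## 3 Expected Depth

Let $\eta:\Sigma^*\to M$ be the syntactic morphism of a regular language, and let $e$ be an idempotent in the minimal ideal of $M$. Then $G=eMe$ is a group with identity $e$, and up to isomorphism it does not depend on $e$ (see Rhodes and Steinberg, 2009). We call it the *kernel group*. It describes what the minimal automaton still does once it has forgotten everything it can forget.

**Theorem 1 (Informal).** *Every regular language is decided by a length-invariant program with the expected depth shown below.*

**Theorem 2 (Informal).** *No length-invariant program does asymptotically better.*

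| Kernel group | Expected depth | Examples |
|---|---|---|
| trivial | $\Theta(1)$ | star-free languages; decimal multiples of 2 |
| abelian, nontrivial | $\Theta(\log n)$ | parity; decimal multiples of 3 |
| non-abelian | $\Theta(\sqrt{n\log n})$ | word problems of $S_3$ and $S_5$; decimal multiples of 7 |

Appendix A gives the formal statements.

With positional encodings or unbounded numerical state, Transformers can compute parity in constant depth (Chiang and Cholak, 2022) and decide all regular languages in logarithmic depth (Liu et al., 2023; Merrill and Sabharwal, 2025). Those constructions are not length-invariant ALTA programs. Their dividing line is solvability, and its optimality rests on circuit conjectures. Here the line is commutativity and the bounds are unconditional.

Square-root running times are classical for linear arrays with a broadcast bus whose processors know their indices (Stout, 1983; Bokhari, 1984). Long unary factors are a known obstacle for sublinear-time cellular automata (Modanese, 2022). Tesson and Thérien (2005) classify regular languages algebraically by their worst-case communication complexity.

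The factor $\sqrt{\log n}$ has the following explanation. In $t$ layers, a program can summarize $N\approx n/t$ blocks locally and exchange $O(t)$ bits globally. Combining the summaries in an order that no block knows costs $N\log N$ bits. Proving that this cost is unavoidable is the main technical part of the paper.

## 4 Programs and Analysis

Let $\rho(x)$ be the length of the longest factor that occurs twice in $x$. Two given windows of length $j$ agree with probability at most $(\max\mu)^j$, even if they overlap. A union bound gives $\mathbb E\rho=O(\log n)$. Jelassi et al. (2024) also use factors as addresses, storing them in a residual stream of growing width. We stream them one symbol at a time.

### 4.1 Parity

**The Select program.** The program sorts the ones by the text that follows them and splits them at the median, using radix selection. More generally, it computes $|S|\bmod q$ for any flagged set $S\subseteq\{1,\dots,n\}$ and fixed $q\ge2$.

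After checking that $S$ is nonempty, it maintains disjoint sets $A,U\subseteq S$ with
$$|A|\le\lfloor |S|/q\rfloor<|A|+|U|.$$
Initially $A=\emptyset$ and $U=S$. A copy of the input is shifted left once per round, so position $i$ holds $x_{i+j}$ in round $j=0,1,\dots$. In that round, for each $\sigma\in\Sigma\cup\{\texttt{END}\}$ in turn:

1. Let $U_\sigma=\{i\in U:x_{i+j}=\sigma\}$.
2. If $q(|A|+|U_\sigma|)\le|S|$, move $U_\sigma$ from $U$ to $A$. Otherwise replace $U$ by $U_\sigma$.

Both branches preserve the invariant. After round $j$, all members of $U$ agree at offsets $0,\dots,j$. Hence $|U|=1$ by the end of round $\rho(x)$, and a count test detects this. At that point $|A|=\lfloor|S|/q\rfloor$, and $q$ further tests find $|S|-q|A|$. The program is always correct and uses $O(\rho(x)+1)$ layers.

**Worst case.** Run any program on $1^n$ and $1^{n+1}$, and suppose the signals agree before layer $t\le cn$. All positions farther than $rt$ from both ends then share one state. The two censuses differ only by one in the count of this state, which is $n-O(t+1)$, and all other counts are $O(t+1)$. For small $c$ and large $n$, each $f_j$ either ignores this state or has the sign of its coefficient. So the signals agree at layer $t$ too, and parity needs $\Omega(n)$ layers in the worst case.

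### 4.2 Regular Languages

**The Jump program.** This program computes $\eta(x)$ for any finite monoid. It keeps a pointer $p$, initially at `START` (position 0), and an accumulator equal to $\eta(x_1\cdots x_p)$. Initially every position is flagged as a candidate. In round $t=1,2,\dots$:

1. Shift the input copy, so that position $i$ holds $x_{i+t}$. Update $m_i=\eta(x_{i+1}\cdots x_{i+t})$, treating `END` as the identity.
2. Broadcast $x_{p+t}$ and $m_p$. If $x_{p+t}=\texttt{END}$, halt with the accumulator times $m_p$.
3. Move every candidate flag one step right, and keep those that land on the symbol $x_{p+t}$.
4. If exactly one candidate remains, multiply the accumulator by $m_p$, move the pointer to that candidate, and flag every position again.

Position $p+t$ always survives step 3. A jump in round $t$ therefore has length exactly $t$, and the accumulator stays correct.

After $j$ rounds without a jump, all candidates end occurrences of one factor of length $j$. So a jump happens at least every $\rho(x)+1$ rounds. By round $2t$ the pointer has moved at least $t\lfloor t/(\rho(x)+1)\rfloor$ positions. The program thus uses $O(\sqrt{n(\rho(x)+1)})$ layers.

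### 4.3 Prefix Parities

The sequential programs of Shaw et al. output the parity of every prefix. This task has expected depth $\Theta(\sqrt{n\log n})$.

For the upper bound, *Jump* leaves its accumulator at each position it visits. The sequential rule then fills the gaps, which are no longer than the number of rounds.

For the lower bound, let 0 and 1 act on $\mathbb Z_3$ by $y\mapsto y+1$ and $y\mapsto-y$. The words that fix $0$ form a language with kernel group $S_3$. Given the prefix parities, membership reduces to counting, modulo 3, the zeros with even prefix parity and those with odd prefix parity. *Select* does this in $O(\log n)$ further expected layers, so Theorem 2 gives the bound.

### 4.4 Addition

In the format of Shaw et al., the input is $a+b$ and the sum is written over $b$. Let $a$ and $b$ be uniform strings of $n$ digits.

If a program halts within $t\le n/(2r)$ layers, its last $\lfloor n/2\rfloor$ output digits depend only on $b$ and the history. Together with $b$, they determine the last $\lfloor n/2\rfloor$ digits of $a$. Hence
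$$\Pr[T\le t]\le3^{k(t+1)}10^{-\lfloor n/2\rfloor}.$$
So almost every input needs $\Omega(n)$ layers, and their $(n+2)$-layer program is optimal up to a constant factor.

## 5 Discussion

**Limitations.** Our results concern the interpreter, and we report no experiments. A count test can have margin $\Theta(1/n)$. The rule sets are fixed, but a compiled model needs $O(\log n)$ bits of precision and scale parameters that grow with the length, which *Sequential (Relative)* does not. Our lower bounds do not cover causal masks, which reveal order, or programs that carry unrounded averages between layers.

**Opportunities.** Even a learner that prefers shallow computations could choose a length-invariant parity algorithm of logarithmic expected depth. *Select* has a recognizable signature, since it is fast on random inputs and slow on repetitive ones. T. Zhang et al. (2026) report that trained looped Transformers adopt linear-depth algorithms for group products, but depart from them on an abelian task when the loop budget is tight. Repetitive test inputs could show whether such models use their input as an address system.

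## Appendix A. Formal Statements and Upper Bounds

### A.1 Main Theorems

Let $L$ be a regular language with kernel group $G$.

**Theorem 1 (Formal).** *Some length-invariant program decides $L$ with $D(n)=O(\sqrt{n\log n})$. If $G$ is abelian, one can achieve $D(n)=O(\log n)$. If $G$ is trivial, one can achieve $D(n)=O(1)$.*

**Theorem 2 (Formal).** *For every length-invariant program deciding $L$, there is $c>0$ such that the following hold for all large $n$.*

1. *If $G$ is nontrivial, then $D(n)\ge c\log n$.*
2. *If $G$ is non-abelian, then $D(n)\ge c\sqrt{n\log n}$.*

For a word $s$, write $\langle s\rangle=e\,\eta(s)\,e\in G$. Fix a nonempty word $z$ with $\eta(z)=e$. For example, take $(z_0\sigma z_0)^{|G|}$, where $\eta(z_0)=e$ and $\sigma\in\Sigma$.

### A.2 Proof of Theorem 1

The general bound follows from *Jump* and Jensen's inequality.

Suppose $G$ is abelian. Cut $x$ after every occurrence of $z$, obtaining $x=s_0s_1\cdots s_j$. Each cut is preceded by $z$, so inserting $e$ there does not change the product. Thus, for $j\ge1$,
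$$\eta(x)=\eta(s_0)\,\langle s_1\rangle\cdots\langle s_{j-1}\rangle\,\eta(s_j).$$
Sweep all pieces in parallel from left to right, leaving the value of each at its right end. The longest piece has expected length $O(\log n)$. If $j=0$ we are done. Otherwise broadcast the values of the two outer pieces. For each $g\in G$, use *Select* to count the inner pieces with $\langle s_i\rangle=g$ modulo $|G|$. These counts determine $\eta(x)$.

Suppose $G$ is trivial. Sweep inward from both ends, stopping each sweep once it has read $z$. If the sweeps meet, they have computed $\eta(x)$. Otherwise $eMe=\{e\}$ shows that the unread middle can be omitted. The expected time is $O(1)$. ∎

## Appendix B. Proof of Theorem 2

### B.1 Planting Group Elements

In both parts we choose some $\gamma\ne e$ in $G$. Since $M$ is syntactic, there are words $p,q$ such that exactly one of $\eta(p)e\eta(q)$ and $\eta(p)\gamma\eta(q)$ is accepting.

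A *code* is a prefix-free family $(c_g)_{g\in G}$ with $\eta(c_g)=g$. To obtain one, take distinct words $y_g$ of equal length and follow $zy_gz$ by a word of value $\langle y_g\rangle^{-1}g$. For a code, let $\lambda=\max_g|c_g|$ and $\nu=\min_g\mu(c_g)$.

**Lemma 2.** *Fix a code, $t\ge1$, a large $n$, and nonempty sets $C_1,\dots,C_m\subseteq G$. Let $g_i\in C_i$ be independent and uniform. There are random spacers $s_1,\dots,s_m$ and a tail $s_*$, independent of each other and of the $g_i$, with the following properties. Each $s_i$ has length at least $2rt$, and its law depends on $i$ only through $C_i$. The word*
$$W=p\,z\,s_1c_{g_1}\cdots s_mc_{g_m}\,s_*\,q$$
*has value $\eta(p)g_1\cdots g_m\eta(q)$, and*
$$\Pr[T(W)>t]=O\!\left(\frac{D(n)}t+\frac{m(t+\lambda/\nu^2)}n\right).$$

*Proof.* Complete the code by adding every word of length $\lambda$ that has no $c_g$ as a prefix. We cut $m$ successive pieces from an infinite $\mu$-random word.

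For piece $i$, read $2rt$ letters and then read codewords. Stop at a codeword $c_g$ if $g\in C_i$, the part $s$ of the piece before it has $\langle s\rangle=e$, and an independent coin of bias $\nu/\mu(c_g)$ succeeds. Put $s_i=s$ and $g_i=g$.

Whenever stopping is possible, each $g\in C_i$ has the same probability $\nu$ of causing it. So $g_i$ is uniform and independent of $s_i$. Reading $c_{\langle s\rangle^{-1}}$ always makes stopping possible, so a piece has expected length at most $2rt+2\lambda/\nu^2$.

Next read a word $y$ whose length is independent and uniform in $\{0,\dots,\lfloor n/4\rfloor\}$. Let $s_*=yy'$, where $y'$ comes from a fixed list of $|G|$ words and has value $\langle y\rangle^{-1}$. The value of $W$ is then as stated.

The whole prefix that was read equals a given word $v$ with probability at most $4\mu(v)/n$. Hence $\Pr[W=x]=O(\mu(x)/n)$ for every $x$. Markov's inequality at each length gives $\Pr[T(W)>t,\ |W|\le n]=O(D(n)/t)$. Markov's inequality for the total length of the pieces bounds $\Pr[|W|>n]$ by the second term. ∎

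Write $P=g_1\cdots g_m$. Any verdict on $W\in L$ that is computed from a random variable $\Xi$ is wrong for at least one of the cases $P=e$ and $P=\gamma$. Therefore
$$\Pr[P=e]\le\Pr[\text{verdict wrong}]+\mathbb E\,\bigl|\Pr[P=e\mid\Xi]-\Pr[P=\gamma\mid\Xi]\bigr|.\tag{1}$$

### B.2 Nontrivial Groups

Let $t=\lfloor c\log n\rfloor$, $m=\lfloor\sqrt n\rfloor$ and $C_i=\{e,\gamma\}$. Pad a fixed code to $z^{2rt}c_gz^{2rt}$, so that $\lambda/\nu^2=\exp(O(t))$. Suppose $D(n)\le\varepsilon t$. For small $c$, Lemma 2 gives $\Pr[T(W)>t]=O(\varepsilon)+o(1)$.

Fix the spacers and the tail. Let $j$ be the number of $g_i$ equal to $\gamma$, so that $P=\gamma^j$. Within distance $rt$, a position in the middle part $z^{rt}c_gz^{rt}$ of a padded codeword sees only that codeword. Every other position sees only fixed tokens. So, given the earlier signals, the census at each layer up to $t$ is an affine function of $j$. By induction on the layer, the values of $j$ that produce a given history form an interval.

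The binomial distribution is unimodal with maximum $O(m^{-1/2})$. Pairing $j$ with $j+1$ shows that, within any interval, the events $\gamma^j=e$ and $\gamma^j=\gamma$ differ in probability by $O(m^{-1/2})$.

Apply (1) with $\Xi$ consisting of the spacers, the tail and the history. The right side is at most $O(\varepsilon)+o(1)+O(3^{k(t+1)}n^{-1/4})$. The left side tends to $1/\operatorname{ord}(\gamma)$. For small $c$ and $\varepsilon$ this is a contradiction, which proves part 1. ∎

### B.3 Two Tools

**The strand problem.** Let $C$ be a nontrivial finite abelian group, and let $U,V$ be disjoint sets of size $N$. Fix *terminals* $\tau_1,\dots,\tau_w\in U$, where $w=2\lceil N^{0.99}/2\rceil$.

Alice's input $X$ is a uniform bijection $U\to V$ whose edges carry independent uniform labels in $C$. Bob's input $Y$ is an independent labelled bijection $V\to U$ of the same kind. Together they form disjoint directed cycles. *Strand $i$* is the path from $\tau_i$ to the next terminal, and $a_i\in C$ is the product of its labels.

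An input is *covered* if every cycle contains a terminal. A covered permutation of $U$ is specified by a permutation of the terminals, an ordering of the other vertices, and a composition of $N$ into $w$ parts. Hence the input is covered with probability $w/N$. Given this event, the numbers of $U$-vertices on the strands, omitting each final terminal, form a uniform composition.

**Proposition 1.** *For every $C$ and $0<\varepsilon<1$ there is $\delta>0$ such that the following holds for large $N$. If $\Pi$ is the transcript of a deterministic protocol using at most $\delta N\log N$ bits, then on a uniform covered input both $H(a\mid\Pi,X)$ and $H(a\mid\Pi,Y)$ are at least $(1-\varepsilon)w\log|C|$.*

We prove this in Appendix C. The second tool is a mixing estimate for interleaved products, in the spirit of Gowers and Viola (2019).

**Lemma 3.** *Let $g,h\in G$ not commute. Let $A,B$ be the cyclic groups they generate, and let $\gamma=g^{-1}hgh^{-1}$. There is $\kappa<1$ with the following property. For even $w$, independent uniform $a\in A^w$ and $b\in B^w$, $P=a_1b_1\cdots a_wb_w$, and all real functions $f,f'$,*
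$$\bigl|\mathbb E\,f(a)f'(b)(\mathbf 1_{P=e}-\mathbf 1_{P=\gamma})\bigr|\le2\kappa^{w/2}\|f\|_\infty\|f'\|_\infty.$$

*Proof.* The group $G_1$ generated by $g$ and $h$ acts on $\ell^2(G_1)$ by left translation. The commutator subgroup $[A,B]$ is normal in $G_1$. So the orthogonal complement $\mathcal V$ of its fixed vectors is invariant, and it contains $\mathbf 1_e-\mathbf 1_\gamma$.

Define $S:L^2(B^2;\mathcal V)\to L^2(A^2;\mathcal V)$ by
$$(SF)(a,a')=\mathbb E_{b,b'}\ aba'b'\cdot F(b,b').$$
Then $\|SF\|\le\|F\|$. Equality requires that, for each $(a,a')$, the vector being averaged does not depend on $(b,b')$.

In that case put $v=F(e,e)$. Taking $a'=b'=e$ gives $F(b,e)=b^{-1}v$. Taking only $b'=e$ then gives $a'^{-1}ba'b^{-1}v=v$ for all $a',b$. Thus $v$ is fixed by $[A,B]$, so $v=0$ and $F=0$. Hence $\kappa=\|S\|<1$.

Let $v_0$ be the projection of $\mathbf 1_e$ onto $\mathcal V$. Start from $b\mapsto f'(b)v_0$ and apply $S$ to successive pairs of coordinates, from right to left. The result is $a\mapsto\mathbb E_bf'(b)Pv_0$, and its norm is at most $\kappa^{w/2}\|f'\|_\infty$. Take its inner product with $a\mapsto f(a)(\mathbf 1_e-\mathbf 1_\gamma)$. ∎

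### B.4 Non-Abelian Groups

Take $A,B,\gamma$ from Lemma 3 and a small $\varepsilon>0$. Let $t=\lfloor c\sqrt{n\log n}\rfloor$ and $N=\lfloor\varepsilon n/t\rfloor$, and suppose $D(n)\le\varepsilon t$. Give the players two independent covered inputs $(X_1,Y_1)$ and $(X_2,Y_2)$, with labels in $A$ and $B$ and strand products $a$ and $b$.

**One path.** Replace each terminal by three vertices, called *out*, *turn* and *home*. Give each non-terminal $x$ a twin $\bar x$.

Keep each edge $x\to y$ with its label, using *out* if $x$ is a terminal and *turn* if $y$ is. Its owner also adds an edge $\bar y\to\bar x$ labelled $e$, using *turn* if $y$ is a terminal and *home* if $x$ is. Strand $i$ now runs from the *out* vertex of $\tau_i$ to the *home* vertex of $\tau_i$.

Join these paths by public edges labelled $e$, in order of $i$ and alternating between the two inputs. This gives one path through all $m\le10N$ vertices, with label product $P=a_1b_1\cdots a_wb_w$.

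**One word.** The label leaving each vertex is uniform in a publicly known set: $A$, $B$ or $\{e\}$. We use $\{e\}$ for the last vertex. For a fixed code, publicly sample a tail and one spacer per vertex as in Lemma 2, and write them in path order with the codewords of the labels. Conditionally on the bijections, this word has exactly the law of $W$. Thus $\Pr[T(W)>t]=O(\varepsilon)$.

**Simulation.** Cut every spacer after its first $rt$ letters. Given the earlier signals, the owner of an edge can compute the states between the cuts at its two ends, up to layer $t$. Alice also handles the public parts. Each entry of the signal is therefore the sign of $\xi-\xi'$, where Alice knows the real number $\xi$ and Bob knows $\xi'$. These computations are defined for uncovered inputs too.

To find the sign, take a median of $\xi$ under the *unrestricted* uniform input distribution, conditioned on the transcript so far. Each player announces whether their number is below, at or above this median. They repeat only if both are below or both are above.

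Under the unrestricted distribution the two players' inputs are independent given the transcript, so each exchange finishes the test with probability at least $\frac12$. Abort after $4k(t+1)$ exchanges in total. This happens with probability $\exp(-\Omega(t))$. Conditioning on both inputs being covered multiplies this by at most $N^{0.02}$, so it remains $o(1)$.

We obtain a protocol with $O(t)$ bits whose verdict is wrong with probability $O(\varepsilon)+o(1)$. Since $N\log N\ge\frac{\varepsilon}{3c}\sqrt{n\log n}$, we can choose $c$ so small that Proposition 1 applies to either input when the other is fixed.

**Contradiction.** Let $\Xi$ consist of the public randomness, the transcript, $X_1$ and $Y_2$. Given $\Xi$, the inputs $Y_1$ and $X_2$ are independent, and hence so are $a$ and $b$. Let $f,f'$ be their conditional densities relative to the uniform distributions.

Proposition 1 gives $\mathbb E\log f(a)\le\varepsilon w\log|G|$. The negative part of $\log f(a)$ has mean at most 1. Thus
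$$\Pr[\log f(a)>\sqrt\varepsilon\,w]=O(\sqrt\varepsilon)+o(1),$$
and likewise for $f'$.

Set $f$ and $f'$ to zero where they exceed $\exp(\sqrt\varepsilon\,w)$, and apply Lemma 3. The last term of (1) is then at most
$$O(\sqrt\varepsilon)+o(1)+2\kappa^{w/2}\exp(2\sqrt\varepsilon\,w).$$
On the other hand, $P$ is the endpoint of an irreducible aperiodic random walk on $G_1$, so $\Pr[P=e]\to1/|G_1|$. For small $\varepsilon$ this contradicts (1), which proves part 2. ∎

## Appendix C. Analysis of the Strand Problem

Raz and Spieker (1995) showed that a large product set of pairs of matchings cannot consist only of Hamiltonian cycles. Z. Zhang (2026) settled the nondeterministic complexity of connectivity and also proved randomized lower bounds for it. Lemma 5 below is a counting statement of the Raz–Spieker type.

Nondeterministic bounds alone cannot give Proposition 1, because the strand products have certificates of $O(N)$ bits: list the partial product at every vertex. Instead we run a protocol on uncovered inputs too, and show that predicting the products would force too many cycles to have products in a small subgroup.

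The notation in this appendix is local, apart from that of the strand problem.

### C.1 Pairs and Contraction

Fix a finite monoid $\Lambda$ of labels. A *pair of size $n$* consists of independent random labelled bijections $U\to V$ and $V\to U$, with $|U|=|V|=n$. The *row* of a vertex is the target and label of its outgoing edge. The *density* of the pair is
$$d=(n!)^2\max_{\pi,\sigma}\Pr[\text{the unlabelled bijections are }\pi,\sigma]\ \ge1.$$
A *rectangle* is the intersection of an event about Alice's input with one about Bob's. Conditioning on a rectangle of probability $p$ gives a pair of density at most $d/p$.

If one player's labelled edge $x\to y$ is known, we can *contract* it. We delete $x$ and $y$. The other player replaces $y'\to x$ and $y\to x'$ by an edge $y'\to x'$ carrying the product of the three labels. If $y'=y$, the resulting cycle is discarded.

Contraction preserves independence, and it is $n$-to-one on the other player's bijections. So if an event of probability $p$ about one player determines one of that player's edges, conditioning and contracting gives density at most
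$$d/(pn).\tag{2}$$

A *walk* starts at a uniform vertex on a specified side and records the labelled edges it follows. A player is *real* if all of their steps use one sample of their input. A player is *resampled* if each step is a fresh draw from the law of the row. The *Markov law* is the one in which both are resampled. Under it, each vertex of the walk is uniform on its side.

The next lemma combines density restoration (Göös et al., 2017) with decorrelation by conditioning (Raghavendra and Tan, 2012).

**Lemma 4.** *Fix $\Lambda$, $0<\beta\le\frac12$ and $0<\delta\le\beta/40000$. Let $n$ be large and $K=n^{0.0001}$. A pair of size $n$ and density at most $n^{\delta n}$ can be partitioned into rectangles, each with a sequence of contractions. With probability $1-O(n^{-1/4})$, the resulting pair has size $n'\ge(1-\beta)n$ and density at most $n^{2\delta n}$, and it satisfies:*

- *(a) Each row takes each value with probability at most $K/n'$.*
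- *(b) Consider one walk, or two walks with independent starts, with at most $n^{0.1}$ steps in total. Whichever players are real, their law is within total variation distance $n^{-0.15}$ of the Markov law.*

*Proof.* Let $n'$ denote the current size. Apply the following moves for as long as either is available.

1. If a row takes some value with probability $p>K/n'$, reveal whether it does. If it does, contract that edge.
2. Suppose a decision tree queries at most $n^{0.1}$ rows of one player, and its outcome $F$ satisfies $\sum_xI(\text{row }x;F)>n^{0.4}$. Run the tree and contract the revealed edges.

Each move shrinks the size or the support, so the process ends, and then (a) holds. Let $c_1,c_2$ count the contractions made by the two kinds of move.

*Bounding $c_1$.* We claim that
$$\sqrt d\,(\sqrt K/2)^{c_1}|\Lambda|^{-c_2/2}$$
is a supermartingale. By (2), move 1 multiplies it in expectation by at most
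$$\frac p2\sqrt{\frac K{pn'}}+\sqrt{1-p}\le1.$$
A query in move 2 has at most $n'|\Lambda|$ outcomes, with probabilities $p_o$. It multiplies $\sqrt d$ in expectation by at most $\sum_o\sqrt{p_o/n'}\le\sqrt{|\Lambda|}$. This proves the claim.

So, except with probability $\exp(-n)$, the final values satisfy
$$\sqrt d\,(\sqrt K/2)^{c_1}\le\exp(n)\,|\Lambda|^{n/2}n^{\delta n/2}\le n^{3\delta n/4}.$$
This gives $d\le n^{2\delta n}$. Since $d\ge1$, it also gives $c_1\le\beta n/2$.

*Bounding $c_2$.* Let $\Phi\le2n\log(n|\Lambda|)$ be the sum of the entropies of all rows. Conditioning does not increase $\Phi$ in expectation, and in move 2 it decreases $\Phi$ by more than $n^{0.4}$ in expectation.

Contracting $x\to y$ changes another row only when that row points to $x$. The probabilities of these events sum to at most 1, so a contraction adds at most $\log(n|\Lambda|)$ to $\Phi$. There are at most $n$ contractions. Hence move 2 occurs $O(n^{0.6}\log n)$ times in expectation, and $\Pr[c_2>\beta n/2]=O(n^{-0.3}\log n)$.

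*Property (b).* Couple the two laws optimally, one step at a time. Consider a step of a real player from a vertex $x$. That vertex was produced by the other player's step or by a uniform start. Let $h$ be the record before $x$ was produced, and let $F$ be the current player's edges in $h$.

By (a), the probability that both processes have record $h$ and then arrive at $x$ is at most $\Pr[h]\,|\Lambda|K/n'$, where $\Pr[h]$ refers to the process with real players. The coupling then fails with probability $\Delta(F,x)$, the total variation distance between the law of row $x$ and its law given $F$.

Once all other randomness is fixed, $F$ is the outcome of a decision tree, and move 2 is unavailable. Pinsker's inequality and Cauchy–Schwarz give $\sum_x\mathbb E\,\Delta(F,x)\le\sqrt{n'n^{0.4}}$. Each step thus fails with probability $O(Kn^{-0.3})$, and the total is at most $n^{-0.15}$. ∎

### C.2 Dense Pairs Have Many Cycles

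Write $(Z)_j=Z(Z-1)\cdots(Z-j+1)$.

**Lemma 5.** *There are absolute constants $\delta_0,c_0>0$ such that the following holds for large $n$. Take a pair of size $n$ and density at most $n^{\delta_0n}$ whose edges are labelled good or bad, with never more than $n^{0.997}$ bad edges. Let $Z$ count the cycles with only good edges. Then $\mathbb E(Z)_j\ge(c_0\log n)^j$ for $j\le2\log n$.*

*Proof.* Take $\delta_0=1/160000$. We first prove a claim with weaker hypotheses: if the density is at most $n^{2\delta_0n}$ and there are at most $n^{0.998}$ bad edges, then the expected number of good cycles with at most $n^{0.1}$ edges is $\Omega(\log n)$.

*Preparation.* Let Alice also declare a uniform set of $\lceil n^{0.99}\rceil$ of her edges bad. The expected number of good cycles longer than $n^{0.1}$ is now $o(1)$, so we may ignore lengths.

Call a product of labels good if all its factors are good, and apply Lemma 4 with $\beta=\frac12$. Good cycles of a contracted pair expand to distinct good cycles of the original. It therefore suffices to treat a pair of size $n'\ge n/2$ satisfying (a) and (b).

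*Traces.* Let $Q$ be the two-step transition matrix on $U$ under the Markov law. It is stochastic with entries at most $2K/n'$. By Schur's inequality, its eigenvalues $\zeta$ satisfy $\sum|\zeta|^2\le\|Q\|_F^2\le2K$.

For an integer $J\ge3$, put $\phi(\zeta)=\sum_{k=2}^{J}(1-k/J)\zeta^k$. Nonnegativity of the Fejér kernel gives $\operatorname{Re}\phi\ge-\frac32$ on the closed unit disc. Also $|\phi(\zeta)|\le2|\zeta|^2$ for $|\zeta|\le\frac12$. Hence $\operatorname{Re}\phi(\zeta)\ge-6|\zeta|^2$ on the whole disc. Since 1 is an eigenvalue,
$$\sum_{k=2}^J\operatorname{tr}Q^k\ge\operatorname{tr}\phi(Q)\ge\frac{J-3}2-12K\ge\frac J4\qquad(J\ge60K).$$
Partial summation gives
$$\sum_{2\le k\le n^{0.001}}\frac{\operatorname{tr}Q^k}k=\Omega(\log n).\tag{3}$$

*From traces to cycles.* Give a closed labelled walk of $2k$ steps from $U$ the product of its row probabilities as its *weight*. The total weight is $\operatorname{tr}Q^k$.

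Deleting the last edge gives an open walk containing all of Alice's edges. Deleting the first gives one containing all of Bob's. In either case, (a) shows that the closed walks whose opening lies in a set of Markov probability $\xi$ have total weight at most $2K\xi$.

Discard the closed walks that repeat a vertex or use a bad edge. Their weight is $O(K(k^2K/n+kn^{-0.002}))=o(1)$.

Also discard those for which the probability that Alice has all the specified edges is less than half the product of their row probabilities. By (b), with Alice real and Bob resampled, their openings have Markov probability at most $2n^{-0.15}$. So their weight is $o(1)$. Do the same for Bob.

Every remaining walk occurs as a good cycle with probability at least a quarter of its weight. Each cycle is counted at most $k$ times, so (3) proves the claim.

*Higher moments.* Let $u(c)$ be the probability of an unlabelled cycle $c$ under uniform bijections. Then $\sum_cu(c)\le1+\log n$. So the cycles that are present and good with probability less than $u(c)/n$ contribute $o(1)$ to the claim.

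For any other cycle counted by the claim, condition on its being present and good, and delete it. This gives a pair whose size has fallen by at most $n^{0.1}$ and whose density has grown by a factor of at most $n$. The hypotheses of the claim survive $2\log n$ such deletions. Iterating it $j$ times proves the lemma. ∎

### C.3 Proof of Proposition 1

Write $C$ additively. Suppose the entropy bound fails for one player, whom we call the guesser. The constant $\delta$ will be chosen last, and implied constants do not depend on it.

**Step 1: Guessing.** In this step the input is uniform among covered inputs. Apply the chain rule with the strands in random order. Among the terms that condition on at most $(1-\varepsilon/2)w$ earlier strands, one is at most $(1-\varepsilon/2)\log|C|$. So there is a fixed set $I$ of at most $(1-\varepsilon/2)w$ strands with the following property. Given the transcript, the guesser's input and $a_I$, the average entropy of $a_i$ over $i\notin I$ is at most $(1-\varepsilon/2)\log|C|$.

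A distribution of entropy $h$ has an atom of mass at least $\exp(-h)$. By Jensen's inequality, the guesser has guesses $\hat a_i$ that are right with average probability at least $|C|^{-1+\varepsilon/2}$.

Call a strand *typical* if it has at least $\varepsilon_1N/w$ non-terminal $U$-vertices and at most $N^{0.02}$ edges. A part of a uniform composition has mean $N/w$ and takes each value with probability at most $w/N$. So a strand is atypical with probability at most $\varepsilon_1+o(1)$. For a small constant $\varepsilon_1$, a random strand outside $I$ is typical and correctly guessed with probability at least $\alpha/|C|$, where $\alpha>1$ is a constant.

Now give each edge $R$ independent labels, forming one label in $\Gamma=C^R$. Run the protocol and the guesses on each coordinate. Given the bijections, the runs are independent. By Jensen's inequality, a random strand outside $I$ is typical and has all $R$ guesses right with probability at least $\alpha^R/|\Gamma|$.

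Call the non-terminal $U$-vertices on such strands *hits*. Their expected number is at least $5\beta N$, where
$$\beta=\frac{\varepsilon\varepsilon_1\alpha^R}{10|\Gamma|}.$$
So the event *success*, that there are at least $4\beta N$ hits, has probability at least $\beta$. Fix $R$ so large that
$$\beta|\Gamma|\ge24/c_0.\tag{4}$$

From now on the input is unrestricted and uniform, with guesses extended arbitrarily. Success then has probability $\Omega(N^{-0.01})$.

**Step 2: Partitioning.** Reveal the labelled edges on the strands in $I$. Then reveal the $R$ transcripts and all guesses, which takes $O(\delta N\log N)$ bits. This partitions the inputs into rectangles, which we call cells.

Let $\Lambda=\Gamma\sqcup\Gamma^2$, and call the labels in $\Gamma^2$ *marked*. A marked label records the sum before the first mark and the sum after the last. Thus the products are
$$c\cdot c'=c+c',\qquad c\cdot(s,t)=(c+s,t),\qquad(s,t)\cdot c=(s,t+c),\qquad(s,t)\cdot(s',t')=(s,t').$$
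In each cell, replace the label $c$ leaving $\tau_i$ by $(0,c-\hat a_i)$, with $\hat a_i=0$ for $i\in I$. Then contract Alice's edges on the revealed strands.

Before the transcripts and guesses are revealed, the contracted bijections are independent and uniform, because these contractions only rename Bob's unexposed targets. Outside cells of exponentially small total probability, the density is therefore $N^{O(\delta N)}$. A cell containing a success has size at least $4\beta N$. For small $\delta$, Lemma 4 with parameter $\beta$ applies to all cells with this density and size.

Refine these cells by Lemma 4, and call a new cell *regular* if the conclusions of the lemma hold. Successes outside regular cells have probability $O(N^{-1/4})$. In a regular cell, a successful input retains at least $3\beta N$ hits.

**Step 3: Predicting from one vertex.** Fix a regular cell, and let $\ell=2\lceil N^{0.02}\rceil$. A walk of $2\ell$ steps from $U$ is *balanced* if its two halves have products $(\cdot,c)$ and $(-c,\cdot)$ for some $c$. A real walk whose midpoint is a hit is balanced, because $a_i-\hat a_i=0$ on its strand.

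Let $F$ be the fraction of starting vertices whose real walk is balanced. Let $q$ be the probability of being balanced under the Markov law. Property (b), for one walk and for two, gives $\mathbb E(F-q)^2=O(N^{-0.15})$.

Success implies $F\ge3\beta$. So in a cell with $q\le2\beta$, success has conditional probability $O(N^{-0.15})$. Call a regular cell *rich* if $q>2\beta$. It follows that
$$\Pr[\text{the cell is rich}]=\Omega(N^{-0.01}).\tag{5}$$

Fix a rich cell. Let $p_x(c)$ be the probability that the Markov walk from $x$ eventually has a product of the form $(c,\cdot)$. The Markov property at the midpoint gives $q\le\mathbb E_{u\in U}\max_cp_u(c)$. Thus $\max_cp_u(c)>\beta$ for at least a $\beta$ fraction of the remaining $u\in U$.

**Step 4: Nearly consistent lists.** Take one Markov step from a uniform vertex $x\in U\cup V$, with target $y$ and label $\lambda$. Put $p'=p_y(\cdot-\lambda)$ if $\lambda$ is unmarked, and $p'=\mathbf 1_s$ if $\lambda=(s,t)$. Then $\mathbb E[p'\mid x]=p_x$, and $y$ is uniform. There are at most $w$ marked edges, so
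$$\mathbb E\|p'-p_x\|_2^2=\mathbb E\|p'\|_2^2-\mathbb E\|p_x\|_2^2\le\Pr[\lambda\text{ is marked}]=O(N^{-0.01}).$$

For $\theta\in[\beta/2,\beta]$, define the list $L_x=\{c:p_x(c)>\theta\}$, which has at most $2/\beta$ elements. Call an edge *defective* if it is marked or if $L_x\ne\lambda+L_y$. For uniform $\theta$, an unmarked edge is defective with probability at most $(2/\beta)\|p'-p_x\|_1$. So we can fix $\theta$ such that the expected number of defective edges is $O(N^{0.995})$.

Condition each player on having at most $N^{0.996}$ defective edges. This is a rectangle of probability $1-o(1)$ within the cell. The lists stay fixed.

By Step 3 and the pigeonhole principle, there is a nonempty list $L_0$ such that $\Omega(N)$ vertices of $U$ have a translate of $L_0$ as their list. Let $W$ be the set of all vertices with such a list. The stabilizer $H=\{c:c+L_0=L_0\}$ is a subgroup with $|H|\le2/\beta$. Every cycle of non-defective edges in $W$ has its label sum in $H$.

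**Step 5: Too many cycles.** No non-defective edge enters or leaves $W$. So the two sides of $W$ differ in size by at most $N^{0.996}$. Trim them to a common size $n=\Omega(N)$.

Each player keeps their non-defective edges inside the trimmed set and calls them good. Each then completes these edges to a bijection with at most $b=\lceil2N^{0.996}\rceil$ bad edges.

If the size before restricting to $W$ was $n'$, each completed bijection arises from at most $2^n(n'-n+b)!$ earlier ones. So the density grows by a factor of at most $(2^NN^b)^2=N^{o(N)}$. For small $\delta$, Lemma 5 applies.

Let $Z_H$ count the cycles of the original input whose label sum lies in $H$. Good cycles expand to distinct cycles of this kind. With $j=\lceil\log N\rceil$, Lemma 5 and (5) give
$$\sum_{H\le\Gamma,\ |H|\le2/\beta}\mathbb E(Z_H)_j\ \ge\ \Omega(N^{-0.01})\left(\frac{c_0}2\log N\right)^j.$$

On the other hand, the cycle sums of a uniform input are independent and uniform in $\Gamma$. The number of cycles is distributed as a sum of independent Bernoulli variables with total mean at most $1+\log N$. By (4), each term on the left is therefore at most
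$$\left(\frac{|H|}{|\Gamma|}(1+\log N)\right)^j\le\left(\frac{c_0}6\log N\right)^j.$$
There are $O(1)$ terms, so $3^j=O(N^{0.01})$. This is false for large $N$, because $3^j\ge N$. ∎
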